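\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\def\Rbb{\mathbb{R}}
\def\Ebb{\mathbb{E}}
\def\Hc{\mathcal{H}}
\def\Xc{\mathcal{X}}
\def\vol{\mathrm{vol}}
\def\SV{\mathrm{SV}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\title{Statistical Consistency of Robust Support Vector Machine}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The $\nu$-support vector machine ($\nu$-SVM) has a robust variant that discards a fraction $\mu$ of the training samples as outliers. Its breakdown point has been studied, but the question of statistical consistency was left open, even for $\mu=0$. In this paper, we answer it for the Gaussian kernel in fixed dimension, with any bandwidth that is large compared with the spacing of the samples. The answer depends only on the sum $\nu+\mu$ and the Bayes risk $R^*$. On the line $\nu+\mu=2R^*$, the method is consistent. Our main contribution is to show that below this line it is inconsistent for every distribution with a bounded density and noisy labels, so that neither trimming nor the bandwidth can make the overfitting harmless. Above the line, we construct a distribution for which consistency fails. We also show that the optimal margin undergoes a phase transition on the same line. This gives a consistent choice of the learning parameters that needs no validation data.
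\end{abstract}

\section{Introduction}
The support vector machine (SVM) is a standard method of binary classification~\cite{CV}. Its original form, $C$-SVM, is statistically consistent with a universal kernel and a suitable sequence of regularization parameters~\cite{St05,Zh}. The parameter $C$, however, is hard to interpret. In $\nu$-SVM~\cite{SSWB}, it is replaced with a parameter $\nu$ that bounds the fractions of margin errors and of support vectors.

Both methods use the unbounded hinge loss and are sensitive to outliers. Common remedies are to truncate the loss~\cite{Co} or to let the algorithm discard samples~\cite{Xu}. Kanamori, Fujiwara and Takeda~\cite{KFT} studied robust $(\nu,\mu)$-SVM, which discards a fraction $\mu$ of the samples. They found a region of $(\nu,\mu)$ in which the estimated function stays bounded under contamination.

Boundedness does not tell us whether the classifier learns the correct rule. In \cite[Section~5]{KFT}, it is pointed out that consistency had not been proved even for the standard $\nu$-SVM, and the loss is analyzed there only at a fixed decision function. The closest result is due to Steinwart~\cite{St03}. For $\mu=0$ and a fixed universal kernel, he showed that the risk is nearly optimal when $\nu$ is slightly larger than twice the Bayes risk $R^*$. That analysis concerns $\nu>2R^*$, where the population problem is non-degenerate. It does not cover smaller $\nu$, the boundary value, or the non-convex problem with $\mu>0$.

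In this paper, we study all of these cases for the Gaussian kernel. We prove that
\begin{quote}
robust $(\nu,\mu)$-SVM is consistent over the distributions with Bayes risk $R^*$ if and only if $\nu+\mu=2R^*$.
\end{quote}
The precise statement is Corollary~\ref{cor:iff}. Our main contribution is the case $\nu+\mu<2R^*$, where inconsistency holds for \emph{each} noisy distribution and not merely in the worst case. In this regime the method fits some of the wrong labels. This alone does not imply inconsistency, since there are consistent rules that fit all the labels~\cite{DGK}. Moreover, the RKHS norm of the solution can be exponentially large, so the function could conceivably reach the wrong labels through extremely narrow spikes. We show that optimality rules this out.

Several earlier studies are related to ours. Kernel interpolation in fixed dimension is inconsistent for the squared loss with Sobolev-type kernels~\cite{RZ,Ha}, and with translation-invariant kernels on a grid~\cite{BBP}. These results do not imply a lower bound on the classification error. Such bounds are known for interpolating Nadaraya--Watson rules~\cite{BKS}, which have a closed form. Belkin, Ma and Mandal~\cite{BMM} proved that overfitted Gaussian-kernel classifiers have nearly exponential norm, and observed that their test error can nevertheless be close to optimal. Our Theorem~\ref{thm:margin} determines the order of the exponent for robust $(\nu,\mu)$-SVM, and Theorem~\ref{thm:below} shows that a gap in the test error persists.

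The paper is organized as follows. Section~\ref{sec:alg} describes the learning algorithm and its dual. Section~\ref{sec:margin} presents the phase transition of the margin. Section~\ref{sec:cons} contains the results on consistency and their consequences for parameter selection. Section~\ref{sec:conc} concludes. The proofs are collected in the Appendix.

We use the following notation. We write $[m]=\{1,\dots,m\}$ and $[z]_+=\max\{z,0\}$. The size of a finite set $A$ is $|A|$, and Lebesgue measure is $\vol$. A statement holds \emph{with high probability} (w.h.p.) if its probability tends to one as the sample size $m$ grows.

\section{Robust $(\nu,\mu)$-SVM}\label{sec:alg}
\subsection{Problem Setup and Learning Algorithm}
Let $D=\{(x_i,y_i):i\in[m]\}$ be i.i.d.\ samples from a distribution $P$ on $\Xc\times\{\pm1\}$, where $\Xc=[0,1]^d$. We assume that $P$ has joint densities $q_+$ and $q_-$ for the two labels, with $q_++q_-\le B$. The input distribution is $P_X$. The risk of a decision function $g$ is $R(g)=P\{Y\ne\mathrm{sign}\,g(X)\}$, where $\mathrm{sign}\,0=+1$. The Bayes rule, the Bayes risk and the label ratio are
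\[
y^*=\mathrm{sign}(q_+-q_-),\qquad R^*=\int\min\{q_+,q_-\},\qquad r=\min_{y}P\{Y=y\}.
\]
Note that $R^*\le r$. A sample is \emph{clean} if $y_i=y^*(x_i)$ and \emph{noisy} otherwise.

Let $\Hc$ be the reproducing kernel Hilbert space (RKHS) of the Gaussian kernel $k(x,x')=\exp(-\|x-x'\|^2/2\sigma^2)$. For $0\le\mu<\nu$, put $w=\nu-\mu$ and $j=\lfloor\mu m\rfloor$. Robust $(\nu,\mu)$-SVM~\cite{KFT} solves
\begin{equation}\label{eq:svm}
V_j(D)=\inf_{f_0,b_0,\rho,\;|T|\le j}\ \frac12\|f_0\|_\Hc^2-w\rho+\frac1m\sum_{i\notin T}\big[\rho-y_i(f_0(x_i)+b_0)\big]_+ ,
\end{equation}
where $f_0\in\Hc$, $b_0,\rho\in\Rbb$, and $T\subset[m]$ is the set of \emph{trimmed} samples. The case $\mu=0$ is the standard $\nu$-SVM.

Throughout the paper, $d$ and $P$ are fixed, and so are $\nu$ and $\mu$ except in Corollary~\ref{cor:tune}. The bandwidth $\sigma=\sigma_m$ is any deterministic sequence. We assume
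\begin{equation}\label{eq:stand}
\nu+\mu<2r,\qquad m\sigma_m^d\to\infty .
\end{equation}
The first condition ensures that \eqref{eq:svm} is bounded and has a solution w.h.p. The second one allows fixed, growing and shrinking bandwidths. Every statement about ``the solution'' applies simultaneously to all global minimizers.

\subsection{Dual Problem and Its Interpretation}
For fixed $T$, problem \eqref{eq:svm} is convex. Its dual minimizes the distance between the reduced convex hulls of the two classes~\cite{CB,KFT}. The KKT conditions give $\alpha_i\in[0,1]$, equal to zero on $T$, such that
\begin{equation}\label{eq:kkt}
f_0=\frac1m\sum_i\alpha_iy_ik(\cdot,x_i),\qquad \sum_{y_i=+1}\alpha_i=\sum_{y_i=-1}\alpha_i=\frac{wm}2 .
\end{equation}
For $i\notin T$, we have $\alpha_i=1$ if $y_i(f_0(x_i)+b_0)<\rho$, and $\alpha_i=0$ if $y_i(f_0(x_i)+b_0)>\rho$. Samples with $\alpha_i>0$ are the support vectors.

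The inputs are distinct almost surely, so $f_0\ne0$. By complementary slackness, the last term of \eqref{eq:svm} equals $w\rho-\|f_0\|_\Hc^2$. Hence $\rho>0$ and $V_j(D)=-\|f_0\|_\Hc^2/2$. We normalize the solution as $g=f+b=(f_0+b_0)/\rho$ and define the trimmed hinge risk
\[
H(g,T)=\frac1m\sum_{i\notin T}[1-y_ig(x_i)]_+ .
\]

\begin{lemma}\label{lem:kkt}
The solution has the following properties.
\begin{description}
\item[{\rm(i)}] $H(g,T)\le w$ and $\|f\|_\Hc\le\rho^{-1/2}$.
\item[{\rm(ii)}] $\big|\frac1m\sum_i\alpha_iy_i\varphi(x_i)\big|\le\rho^{1/2}\|\varphi\|_\Hc$ for all $\varphi\in\Hc$.
\item[{\rm(iii)}] If $H(\varphi+b',T')\le w-\gamma$ for some $\varphi\in\Hc$, $b'\in\Rbb$, $|T'|\le j$ and $\gamma>0$, then $\rho^{-1/2}\le\|\varphi\|_\Hc/\gamma$.
\end{description}
\end{lemma}
\begin{proof}
The identity above reads $H(g,T)=w-\rho\|f\|_\Hc^2$. This gives (i) and $\|f_0\|_\Hc^2\le\rho$. The sum in (ii) is $\langle f_0,\varphi\rangle_\Hc$. For (iii), substitute $(t\varphi,tb',t,T')$ into \eqref{eq:svm} and minimize over $t>0$. We obtain $-\rho/2\le V_j(D)\le-\gamma^2/(2\|\varphi\|_\Hc^2)$.
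\end{proof}

Property (ii) suggests where the critical line lies. When $\rho$ is very small, the weights of the two labels balance locally, so the noisy samples carry a total weight of about $wm/2$. At least about $(R^*-\mu)m$ noisy samples are untrimmed. If $w/2<R^*-\mu$, that is, if $\nu+\mu<2R^*$, many of them must have $\alpha_i<1$, and these are fitted with full margin.

\section{Phase Transition of the Margin}\label{sec:margin}
We measure functions and the inverse margin on a scale adapted to the bandwidth:
\[
\|f\|_\sigma=\min\{1,\sigma\}^{d/2}\|f\|_\Hc,\qquad
\Gamma=\min\{1,\sigma\}^{d/2}\rho^{-1/2}.
\]
By Lemma~\ref{lem:kkt}, the solution satisfies $\|f\|_\sigma\le\Gamma$. Let
\[
\Lambda(\omega)=\omega\log(1+\sigma^2\omega),\qquad n=m^{1/d}.
\]
Roughly speaking, $\Lambda(\omega)$ is the logarithm of the norm needed to oscillate at frequency $\omega$, and $n$ is the frequency at which individual samples are resolved. Under \eqref{eq:stand}, $\Lambda(n)\to\infty$.

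\begin{theorem}\label{thm:margin}
\begin{description}
\item[{\rm(i)}] If $\nu+\mu<2R^*$, there are constants $0<\theta<1<\Omega$, not depending on $(\sigma_m)$, such that $\Lambda(\theta n)<\log\Gamma\le\Lambda(\Omega n)$ w.h.p.
\item[{\rm(ii)}] If $\nu+\mu\ge2R^*$, then for every $\theta>0$ we have $\log\Gamma\le\Lambda(\theta n)$ w.h.p.
\end{description}
\end{theorem}

The proof is given in Appendix~\ref{app:margin}. For a fixed bandwidth, the theorem says that $\log(1/\rho)$ is of exact order $m^{1/d}\log m$ below the line and of smaller order on and above it. A transition in the outlier parameter was reported empirically in \cite{Xu} and discussed heuristically in \cite{KFT}. Theorem~\ref{thm:margin} establishes one for the margin and locates it at $\mu=2R^*-\nu$.

\section{Consistency of Robust $(\nu,\mu)$-SVM}\label{sec:cons}
\subsection{Critical Line}
We call the method \emph{consistent} for $P$ if $R(g)\to R^*$ in probability. We begin with the positive result.

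\begin{theorem}\label{thm:on}
If $\nu+\mu\ge2R^*$, then for every $\varepsilon>0$,
\[
R(g)-R^*\le\nu+\mu-2R^*+\varepsilon\qquad\text{w.h.p.}
\]
In particular, the method is consistent if $\nu+\mu=2R^*$.
\end{theorem}

The proof is given in Appendix~\ref{app:on}. For $\mu=0$, $\nu>2R^*$ and a fixed kernel, a bound of this type is due to Steinwart~\cite{St03}. Theorem~\ref{thm:on} adds trimming, varying bandwidths, and the line itself, where the population problem provides no positive margin.

For the converse, we assume that the labels are noisy but informative:
\begin{equation}\label{eq:N}
q_+(x)>0,\quad q_-(x)>0,\quad q_+(x)\ne q_-(x)\qquad\text{for $P_X$-almost every $x$.}
\end{equation}
No smoothness of the densities or of the Bayes boundary is required.

\begin{theorem}\label{thm:below}
Suppose that \eqref{eq:N} holds and $\nu+\mu<2R^*$. Then there is a constant $c=c(P,\nu,\mu)>0$ such that, for every bandwidth sequence with $m\sigma_m^d\to\infty$,
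\[
R(g)\ge R^*+c\qquad\text{w.h.p.}
\]
\end{theorem}

The proof is given in Appendix~\ref{app:below}. It has three parts. First, the number of clean support vectors forces $|g|\le1$ on a set of substantial volume. Second, near most points of that set, $g$ is regular on the scale $1/n$, however large its norm is. If the risk were nearly optimal, no wrong label could be fitted there. Third, this region contains rare clusters of wrong labels. They cannot be left unfitted without violating Lemma~\ref{lem:kkt}(ii), unless they are trimmed. To exclude trimming, we move the clusters at random without changing the law of the data. Many of them land where they can be fitted cheaply, and the optimal value improves by more than concentration of measure allows.

Above the line, consistency can fail for a different reason: the solution is too simple.

\begin{theorem}\label{thm:above}
Let $0<2R<\nu+\mu<1$. There is a distribution with piecewise constant densities that satisfies \eqref{eq:N}, $r=1/2$ and $R^*=R$, and there is a constant $c>0$, such that $R(g)\ge R^*+c$ w.h.p.\ for every bandwidth sequence with $m\sigma_m^d\to\infty$.
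\end{theorem}

The proof is given in Appendix~\ref{app:above}. Theorems~\ref{thm:on}, \ref{thm:below} and~\ref{thm:above} combine as follows.

\begin{corollary}\label{cor:iff}
Let $0\le\mu<\nu$, $\nu+\mu<1$, $0<R<1/2$ and $m\sigma_m^d\to\infty$. Consider the distributions with bounded densities that satisfy \eqref{eq:N}, $R^*=R$ and $2r>\nu+\mu$. Robust $(\nu,\mu)$-SVM is consistent for all of them if and only if $\nu+\mu=2R$. If $\nu+\mu<2R$, it is consistent for none of them.
\end{corollary}

\subsection{Acceptable Region for Learning Parameters}
The region recommended in \cite{KFT} on the basis of the breakdown point is $0<\nu-\mu<2(r-2\mu)$. Theorem~\ref{thm:below} shows that its entire part with $\nu+\mu<2R^*$ yields inconsistent classifiers. The part on which Theorem~\ref{thm:on} guarantees consistency is the segment
\[
\nu+\mu=2R^*,\qquad 0\le\mu<\min\{R^*,\,r-R^*\}.
\]

These results also quantify the tolerance to random label flips. Suppose that $q_+\ne q_-$ holds $P_X$-almost everywhere and that each label is flipped with probability $\epsilon\in(0,1/2)$. The Bayes rule is unchanged, \eqref{eq:N} holds, and the Bayes risk becomes $\epsilon+(1-2\epsilon)R^*$. The method is therefore consistent at the rate
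\[
\epsilon_c=\frac{\nu+\mu-2R^*}{2(1-2R^*)},
\]
provided that $\epsilon_c>0$, and it is inconsistent at every larger rate. In this respect, trimming has exactly the same effect as increasing $\nu$ to $\nu+\mu$.

Although $R^*$ is unknown, the line can be located from the observed margin. Fix a ratio $\mu/\nu\in[0,1)$. Take an increasing sequence of finite grids of values of $\nu$ whose union is dense in $(0,1)$, and put $\omega_m=(n/\min\{1,\sigma\})^{1/2}$.

\begin{corollary}\label{cor:tune}
Suppose that $R^*<r$ and $m\sigma_m^d\to\infty$. Select the smallest $\nu$ in the $m$-th grid for which \eqref{eq:svm} has a solution with $\log\Gamma\le\Lambda(\omega_m)$, and let $g$ be such a solution. Then $R(g)\to R^*$ and $(\nu+\mu)/2\to R^*$ in probability.
\end{corollary}

The proof is given in Appendix~\ref{app:on}.

\section{Concluding Remarks}\label{sec:conc}
We showed that the consistency of robust $(\nu,\mu)$-SVM with the Gaussian kernel is governed by the line $\nu+\mu=2R^*$, and that the line is visible in the margin of the training solution. Some questions are not answered here. For $\mu>0$, our results concern global minimizers, and we do not know whether every stationary point of the difference-of-convex algorithm in \cite{KFT} is inconsistent below the line. The constant in Theorem~\ref{thm:below} is not sharp, and the limiting risk below the line remains to be determined. We also did not treat bandwidths of the order of the sample spacing or smaller.

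\appendix
\section{Auxiliary Lemmas}
In the Appendix, $m$ is sufficiently large and $C$ denotes constants that depend only on $d$. The symbol $o(1)$ denotes a quantity that is bounded w.h.p.\ by a deterministic null sequence, uniformly over the functions considered. We use repeatedly that
\[
t^2\Lambda(\omega)\le\Lambda(t\omega)\le t\Lambda(\omega)\quad(0<t\le1),\qquad
\Lambda(\omega)\ge\min\{\omega,\sigma^2\omega^2\}\log2 .
\]

\subsection{Functions in the Gaussian RKHS}
We regard the elements of $\Hc$ as functions on $\Rbb^d$ and use two standard descriptions of the norm~\cite{SHS}. First,
\[
\|f\|_\Hc^2=(2\pi)^{-d}(2\pi\sigma^2)^{-d/2}\int|\widehat f(\xi)|^2e^{\sigma^2\|\xi\|^2/2}\,d\xi .
\]
Second, the functions $e^{-\|x\|^2/2\sigma^2}x^a/(\sigma^{|a|}\sqrt{a!})$, indexed by multi-indices $a$, form an orthonormal basis. The first description shows that $f$ extends to an entire function. By the Cauchy--Schwarz inequality and Plancherel's theorem,
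\begin{equation}\label{eq:entire}
|f(x+iu)|\le\|f\|_\Hc e^{\|u\|^2/\sigma^2},\qquad
\int|f(x+iu)|^2dx\le(2\pi\sigma^2)^{d/2}\|f\|_\Hc^2e^{2\|u\|^2/\sigma^2}.
\end{equation}

Let $J$ be the $d$-fold product of the Fej\'er density $(2\pi)^{-1}(\sin(t/2)/(t/2))^2$. Its Fourier transform is supported in $[-1,1]^d$. Put $J_\omega=\omega^dJ(\omega\,\cdot)$ and $S_\omega\psi=J_\omega*\psi$. A \emph{test function} is a measurable $\psi$ with $|\psi|\le1$ that vanishes outside $\Xc$. We regard $y^*$ as a test function.

The next two lemmas hold with a common constant $C_0\ge1$ that depends only on $d$.

\begin{lemma}\label{lem:synth}
Let $\omega\ge1$ and $\Lambda(\omega)\ge1$. For each test function $\psi$, there is $\varphi_\psi\in\Hc$ with $|\varphi_\psi-S_\omega\psi|\le e^{-\omega}$ on $\Xc$ and $\|\varphi_\psi\|_\sigma\le e^{C_0\Lambda(\omega)}$. Moreover, whenever $\sigma\le1$, we have $\|S_\omega\psi\|_\sigma\le e^{d\sigma^2\omega^2/4}\|\psi\|_{L^2}$.
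\end{lemma}
\begin{proof}
The last claim follows from the Fourier description. If $\sigma^2\omega<1$, it allows us to take $\varphi_\psi=S_\omega\psi$.

Let $\sigma^2\omega\ge1$. By Fourier inversion, $|S_\omega\psi(x+iu)|\le\omega^de^{\omega\|u\|_1}$. Hence the entire function $F(z)=e^{z\cdot z/2\sigma^2}S_\omega\psi(z)$ is bounded by $e^{C\omega}$ on the polydisc of radius $2$ about the origin. Its Taylor polynomial $\sum_{|a|\le K}c_ax^a$ approximates it within $e^{C\omega}2^{-K}$ on $\Xc$, and $|c_a|\le e^{C\omega}2^{-|a|}$. Choose $K\ge\omega$, of order $\omega$, so that the error is at most $e^{-\omega}$. Let $\varphi_\psi$ be this polynomial times $e^{-\|x\|^2/2\sigma^2}$. Then
\[
\|\varphi_\psi\|_\Hc^2=\sum_{|a|\le K}c_a^2\sigma^{2|a|}a!\le e^{C\omega}(\sigma^2K)^K\le e^{C\Lambda(\omega)} .\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:poly}
Let $\omega\ge1$ and $\Lambda=\Lambda(\omega)\ge1$. Partition $\Xc$ into cubes of side $\ell=1/\lceil1/(\sigma^2\omega)\rceil$. If $\|f\|_\sigma\le e^\Lambda$, then on each cube, apart from exceptional cubes of total volume at most $e^{-\Lambda}$, the function $f$ is within $e^{-\Lambda}$ of a polynomial of degree at most $C_0\ell\omega$.
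\end{lemma}
\begin{proof}
Let $\sigma^2\omega\ge1$, so that $\ell=1$. Put $t=(1+\sigma^2\omega)^{1/2}$. Since $\|f\|_\Hc\le\omega^{d/4}e^\Lambda$ and $t^2/\sigma^2\le2\omega$, \eqref{eq:entire} bounds $|f|$ by $e^{C\Lambda}$ on the polydisc of radius $t$ about the center of $\Xc$. On $\Xc$, the Taylor polynomial of degree $K$ has error at most $e^{C\Lambda}t^{-K}=e^{C\Lambda-K\Lambda/(2\omega)}$. A degree of order $\omega$ suffices.

Let $\sigma^2\omega<1$. Then $\ell^2/\sigma^2\le2\Lambda$ and $\ell\omega\ge\Lambda/2$. For each cube $I$, let $M_I$ be the maximum of $|f|$ on the polydisc of radius $\ell$ about its center. By the sub-mean value inequality, $M_I^2$ is at most $C\ell^{-2d}$ times the integral of $|f|^2$ over the polydisc of radius $2\ell$. These polydiscs have bounded overlap, so the second bound in \eqref{eq:entire} gives $\sum_I\ell^dM_I^2\le e^{C\Lambda}$. By Markov's inequality, $M_I^2\le e^{(C+1)\Lambda}$ outside cubes of total volume $e^{-\Lambda}$. On $I$, the Taylor polynomial of degree $K$ has error at most $M_I2^{-K}$. A degree of order $\Lambda$ suffices.
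\end{proof}

For a decision function $g$, let $U=\{x\in\Xc:|g(x)|\le1\}$. We call $x$ \emph{$(L,M)$-regular} if, for all $x',x''\in\Xc$ within $\ell_\infty$-distance $L/n$ of $x$,
\[
|g(x')|\le M,\qquad |g(x')-g(x'')|\le Mn\|x'-x''\|_\infty+1/4 .
\]
The next lemma is in the spirit of the Donnelly--Fefferman estimate for the growth of polynomials on most small cubes~\cite{DF}.

\begin{lemma}\label{lem:reg}
Given $\Omega,L\ge1$ and $\gamma>0$, there is $M=M(d,\Omega,L,\gamma)\ge1$ with the following property for large $m$. If $g=f+b$ and $\|f\|_\sigma\le e^{\Lambda(\Omega n)}$, then all points of $U$ outside a set of volume $\gamma$ are $(L,M)$-regular.
\end{lemma}
\begin{proof}
We start with one variable. Let $v\ge0$ be continuous and subharmonic on $\mathbb{C}$, with $v(z)\le K\log(1+|z|)+O(1)$. Its Riesz measure $\varrho$ has mass at most $K$. Let $v^*(x)$ be the maximum of $v$ on the disc of radius $t$ about $x$. By the Poisson formula, $v^*(x)$ is at most three times the mean of $v$ over the circle of radius $2t$. Jensen's formula then gives
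\[
v^*(x)\le3v(x)+3\int_0^{2t}\varrho\{z:|z-x|\le u\}\,\frac{du}u .
\]
Since $\int_\Rbb\varrho\{z:|z-x|\le u\}\,dx\le2uK$, we obtain $\int_\Rbb[v^*-3v]_+\,dx\le12tK$.

Apply Lemma~\ref{lem:poly} with $\omega=\Omega n$. Discard the exceptional cubes and the points within $L/n$ of the boundary of their cube. Since $\ell n\to\infty$, the discarded volume is $o(1)$. On a remaining cube $I$, let $Q$ be a polynomial of degree $K\le C_0\ell\Omega n$ that is within $1/8$ of $g$. Put $t=2L/n$ and
\[
v_0=[\log|Q/2|]_+,\qquad v_i(z)=\max_{u\in\mathbb{C},\,|u|\le t}v_{i-1}(z+ue_i)\quad(i\in[d]).
\]
Each $v_i$ is continuous, non-negative and plurisubharmonic, with the same logarithmic growth. The one-variable bound yields
\[
\int_I[v_i-3v_{i-1}]_+\le12tK\ell^{d-1}\le CL\Omega\,\ell^d .
\]
As $v_0=0$ on $U\cap I$, we get $\int_{U\cap I}v_d\le CL\Omega\,\ell^d$. Summing over the cubes and using Markov's inequality, we have $v_d(x)\le CL\Omega/\gamma$ on $U$ outside a further set of volume $\gamma/2$. For such $x$, the polynomial $Q$ is bounded by $2e^{CL\Omega/\gamma}$ on the polydisc of radius $2L/n$ about $x$. Cauchy's estimate bounds its gradient on the polydisc of radius $L/n$, and regularity follows.
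\end{proof}

\subsection{Probabilistic Estimates}
\begin{lemma}\label{lem:unif}
For each $\varepsilon>0$, there is $\theta\in(0,1)$, depending only on $\varepsilon$ and $d$, with the following property. Let $\Phi(y,u)\in[0,2]$ be monotone and $1$-Lipschitz in $u$ for each $y$. Then w.h.p., all $g=f+b$ with $\|f\|_\sigma\le e^{\Lambda(\theta n)}$ satisfy
\[
\Big|\Ebb\,\Phi(Y,g(X))-\frac1m\sum_i\Phi(y_i,g(x_i))\Big|\le\varepsilon .
\]
\end{lemma}
\begin{proof}
The piecewise polynomials of Lemma~\ref{lem:poly}, with $\omega=\theta n$, form a linear space of dimension at most $C\theta^dm$. For each label $y_0$, the sets $\{(x,y):y=y_0,\ Q(x)>0\}$ with $Q$ in this space have VC dimension at most $C\theta^dm$. For a class of VC dimension $v$, the expected uniform deviation of empirical probabilities is $O(\sqrt{v/m})$~\cite[Theorem~8.3.23]{Ve}. With McDiarmid's inequality, the deviation over our sets is at most $C\theta^{d/2}+o(1)$.

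For each label, the level sets of $\Phi(y,Q(x))$ are of this type, and so is any union of cubes. The exceptional cubes have probability $o(1)$, and elsewhere $g$ is within $o(1)$ of some $Q$. Integrating over the levels bounds the difference by $C\theta^{d/2}+o(1)$.
\end{proof}

The next lemma says that many support vectors imply a large margin region. Two-sided relations of this kind are due to Campi and Garatti~\cite{CG}. We need a localized version that survives a union bound over trimmed sets, and we prove it by a change of intensity, as for stopping sets~\cite{Zu}.

\begin{lemma}\label{lem:sv}
Choose $\varepsilon\in(0,1)$ with $4e\,\varepsilon^{w/8}\le1/2$. Let $\mathcal A$ be a deterministic family of at most $2^m$ measurable subsets of $\Xc$. W.h.p., for every $A\in\mathcal A$ with $P_X(\{y^*g<1\}\setminus A)\le\varepsilon$, fewer than $wm/8$ clean support vectors lie outside $A$.
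\end{lemma}
\begin{proof}
For a finite labeled set $Z$ with distinct inputs, minimize the norm of $F=\sum_i\alpha_iy_ik(\cdot,x_i)$ over $\alpha\in[0,1]^Z$, subject to each class having total weight $wm/2$. When feasible, this problem has a unique solution. Let $\SV(Z)$ be its support, let $t_y$ be the maximum of $yF(x_i)$ over the support vectors with label $y$, and put
\[
W(Z)=\{(x,y):yF(x)<t_y\}.
\]
The KKT conditions hold with the thresholds $t_y$. Hence, for $S\subset Z$, we have $\SV(Z)=S$ if and only if $\SV(S)=S$ and $Z\setminus S$ avoids $W(S)$. In that case $W(Z)=W(S)$.

Let $Z$ be a Poisson process with intensity $\lambda=m'P$, where $1\le m'\le m$. By the Mecke formula~\cite[Theorem~4.4]{LP}, on the feasible event $\SV(Z)$ has the law
\[
1\{\SV(S)=S\}\,e^{-\lambda(W(S))}\,\frac{\lambda^{\otimes|S|}(dS)}{|S|!}.
\]
This has total mass at most one, and the same is true after multiplying the intensity by $1/\varepsilon$ on a fixed set $E$. Therefore
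\[
\Ebb\big[1_{\rm feasible}\;\varepsilon^{-|\SV(Z)\cap E|}\,e^{-\lambda(W(Z)\cap E)/\varepsilon}\big]\le1 .
\]
The event $|Z|=m'$ has probability at least $1/(3\sqrt m)$. Thus, for $m'$ i.i.d.\ samples,
\[
\Pr\{|\SV(Z)\cap E|\ge wm/8,\ P(W(Z)\cap E)\le\varepsilon\}\le3\sqrt m\,e^m\varepsilon^{wm/8}.
\]
Apply this to the samples outside each fixed $T$ with $|T|\le j$, and to $E=\{(x,y^*(x)):x\notin A\}$ for each $A\in\mathcal A$. The union bound is at most $3\sqrt m\,2^{-m}$. For the optimal $T$, the weights are those of \eqref{eq:kkt}. Since $y_ig(x_i)\le1$ at the support vectors, $W(Z)\subset\{(x,y):yg(x)<1\}$. The claim follows.
\end{proof}

\begin{lemma}\label{lem:conc}
Let $D$ and $D'$ each consist of $m$ i.i.d.\ samples from $P$, with an arbitrary joint law. For integers $0<2u\le j$,
\[
\Pr\{V_{j-2u}(D')<V_j(D)\}\le4e^{-u^2/m}.
\]
Here $V_i$ is the value of \eqref{eq:svm} with the same $w$ and at most $i$ trimmed samples.
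\end{lemma}
\begin{proof}
If two datasets differ in at most $u$ positions, then $V_{i+u}(D_1)\le V_i(D_2)$, since those positions can be trimmed. Let $v\in[-\infty,0]$ be a median of $V_{j-u}$. In a product space, the probability of being at Hamming distance at least $u$ from a set $E$ is at most $e^{-u^2/m}/\Pr(E)$~\cite[Proposition~2.1.1]{Ta}. Outside an event of probability $4e^{-u^2/m}$, therefore, $D$ is within distance $u$ of $\{V_{j-u}\le v\}$ and $D'$ is within distance $u$ of $\{V_{j-u}\ge v\}$. Then $V_j(D)\le v\le V_{j-2u}(D')$.
\end{proof}

We also record a smoothing estimate. Partition $\Xc$ into cubes of side $h$, and let $I(x)$ be the cube containing $x$. If a test function $\psi$ is constant on each cube, then
\[
|S_\omega\psi(x)-\psi(x)|\le2\int_{\Rbb^d\setminus I(x)}J_\omega(x-x')\,dx'.
\]
The integral of the right side over $\Xc$ depends only on $\omega h$ and tends to zero as $\omega h\to\infty$. By Hoeffding's inequality, there is a non-increasing function $\Delta$, with limit zero, such that uniformly in these $\psi$,
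\begin{equation}\label{eq:smooth}
\frac1m\sum_i|S_\omega\psi(x_i)-\psi(x_i)|\le\Delta(\omega h)+o(1).
\end{equation}

\subsection{Clusters of Noisy Samples}\label{app:cluster}
Fix $\beta\in(0,1]$, $a>0$ with $Ba^d\le1/2$, and integers $L,\kappa\ge1$. Let $h=1/(L\lceil n/(La)\rceil)$, so that $h\le a/n$ and $hn\to a$. Partition $\Xc$ into $m_0=h^{-d}\ge m$ \emph{cells} of side $h$, and group them into cubic \emph{blocks} of $L^d$ cells. For $s=\pm1$, put
\[
G_s=\{x:y^*(x)=s,\ \min\{q_+(x),q_-(x)\}\ge\beta\}.
\]

Block averages of an integrable function converge to it in $L^1$. This has two consequences. First, $y^*$ agrees with a blockwise constant sign function outside a set of volume $o(1)$. Second, call a block \emph{$s$-pure} if the fraction of its volume outside $G_s$ is at most $e_m$. We can choose $e_m\to0$ so that the $s$-pure blocks cover $G_s$ up to volume $o(1)$. Only $o(m)$ samples lie in $s$-pure blocks but outside $G_s$.

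For a cell $I$ in an $s$-pure block, put $p_I=P\{X\in I,Y=-s\}$. Then $p_I\ge p:=\beta h^d/2$ and $mp_I\le1/2$. If $I$ contains exactly $\kappa$ samples with label $-s$, we \emph{mark} it with probability $(p/p_I)^\kappa$, using independent auxiliary randomness. The $\kappa$ samples of a marked cell form a \emph{cluster}. Put
\[
\delta=\binom m\kappa p^\kappa\longrightarrow\delta_\infty=\frac{(\beta a^d/2)^\kappa}{\kappa!}.
\]
The limit does not depend on $L$, and $\kappa\delta_\infty\to0$ as $\kappa\to\infty$.

Let $\omega=\theta'n$ with $0<\theta'\le1$. Since $\theta'a/2\le\omega h\le1$, every cell satisfies
\begin{equation}\label{eq:tau}
S_\omega1_I\ge\tau:=(\theta'a/2)^d\min_{[-1,1]^d}J>0\qquad\text{on }I .
\end{equation}

\begin{lemma}\label{lem:cluster}
\begin{description}
\item[{\rm(i)}] Each cell in a pure block is marked with probability between $\delta/2$ and $\delta$. In any fixed family of such cells, the number of marked cells deviates from its mean by more than $tm_0$ with probability at most $2e^{-t^2m_0/3}$.
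\item[{\rm(ii)}] Let $N_s$ be the number of marked cells in $s$-pure blocks, and let $\psi_s$ be the indicator of their union. Then $\sum_{y_i=s}S_\omega\psi_s(x_i)\le N_s+o(m)$.
\end{description}
\end{lemma}
\begin{proof}
The probability in (i) is $\delta(1-p_I)^{m-\kappa}$. Changing one sample changes the count by at most two, and changing one auxiliary variable changes it by at most one. McDiarmid's inequality gives the deviation bound.

For (ii), condition on the labels, on the samples with label $-s$, and on the auxiliary variables. This fixes $\psi_s$. The other inputs are i.i.d.\ with density at most $B/P\{Y=s\}$, and their number is $(1+o(1))mP\{Y=s\}$. The conditional mean of the sum is thus at most $(1+o(1))BmN_sh^d\le N_s$. Its terms lie in $[0,1]$, so Hoeffding's inequality applies.
\end{proof}

\section{Proofs of Theorems}
We first derive an inequality that is used twice. Let $\Phi(y,u)=\min\{2,[1-yu]_+\}$. This equals $1-y\bar u$, where $\bar u$ is $u$ clipped to $[-1,1]$. As in \cite{Zh},
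\[
\Ebb\,\Phi(Y,g(X))-2R^*=\int|q_+-q_-|(1-y^*\bar g)\ge R(g)-R^* .
\]
For a solution of \eqref{eq:svm}, the empirical mean of $\Phi$ is at most $H(g,T)+2\mu\le\nu+\mu$. By Lemma~\ref{lem:unif}, for each $\varepsilon>0$ there is $\theta\in(0,1)$ such that w.h.p., simultaneously for all $(\nu,\mu)$,
\begin{equation}\label{eq:key}
\log\Gamma\le\Lambda(\theta n)\quad\Longrightarrow\quad R^*+R(g)\le\nu+\mu+\varepsilon .
\end{equation}

\subsection{Proof of Theorem~\ref{thm:margin}}\label{app:margin}
By Lemmas~\ref{lem:kkt}(iii) and~\ref{lem:synth}, the following holds for any fixed $\gamma>0$ and any frequency $\omega=\omega(m)$ with $\min\{1,\sigma\}\omega\to\infty$:
\begin{equation}\label{eq:comp}
H(S_\omega\psi,T')\le w-\gamma,\ \ |T'|\le j\quad\Longrightarrow\quad\log\Gamma\le\Lambda(2C_0\omega),
\end{equation}
whenever $\psi/2$ is a test function. Indeed, $\Gamma\le(4/\gamma)e^{C_0\Lambda(\omega)}$ and $\Lambda(\omega)\to\infty$.

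\begin{proof}[Proof of (i)]
The lower bound follows from \eqref{eq:key} with $\varepsilon<2R^*-\nu-\mu$, because $R(g)\ge R^*$.

For the upper bound, partition $\Xc$ into cubes of side $h=1/\lceil n/a\rceil$, where $Ba^d\le w/8$. On each cube that contains exactly one sample, let $\psi$ be the label of that sample. Elsewhere let $\psi=0$. The number of samples that share their cube has mean at most $wm/8$ and bounded differences. Hence $H(\psi,\emptyset)\le w/8+o(1)$. By \eqref{eq:smooth}, $H(S_\omega\psi,\emptyset)\le w/2$ for $\omega=\Omega'n$ and a large constant $\Omega'$. Now apply \eqref{eq:comp}.
\end{proof}

\begin{proof}[Proof of (ii)]
We may assume $\theta\le1$. Put $\omega=\theta n/(2C_0)$ and $g_0=S_\omega y^*$. Then $|g_0|\le1$ and $\frac1m\sum_i|g_0(x_i)-y^*(x_i)|=o(1)$. The hinge loss of $y^*$ is $2$ on noisy samples and $0$ on clean ones. Hence, if $T'$ consists of $j$ noisy samples, or of all of them when there are fewer,
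\begin{equation}\label{eq:base}
H(g_0,T')=2[R^*-\mu]_++o(1).
\end{equation}
If $\nu+\mu>2R^*$, the limit is smaller than $w$, and \eqref{eq:comp} proves the claim. This part of the argument works for any $\omega$ with $\min\{1,\sigma\}\omega\to\infty$.

Let $\nu+\mu=2R^*$. Then $R^*>\mu$, and the limit in \eqref{eq:base} equals $w$. Choose $s$ and $\beta$ with $\vol(G_s)>0$, and use the construction of Appendix~\ref{app:cluster} with $L=1$. Take $\kappa\ge2/\tau$ so large that $\kappa N_s\le(R^*-\mu)m/2$ w.h.p. We can then choose $T'$ among the noisy samples outside the clusters of the $s$-pure cells. By Lemma~\ref{lem:cluster}(i), we also have $N_s\ge c'm$ w.h.p.\ for some $c'>0$.

Consider $g_1=g_0-sS_\omega\psi_s$. On samples with label $-s$, the loss does not increase. On samples with label $s$, the total increase is at most $N_s+o(m)$ by Lemma~\ref{lem:cluster}(ii). All but $o(m)$ of the $\kappa N_s$ cluster samples have $sg_0\ge0$. Since $\tau\le S_\omega\psi_s\le1$ on them, the loss of each decreases by at least $\tau$. Therefore
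\[
H(g_1,T')\le w-(\kappa\tau-1)N_s/m+o(1)\le w-c'/2,
\]
and \eqref{eq:comp} applies.
\end{proof}

\subsection{Proofs of Theorem~\ref{thm:on} and Corollary~\ref{cor:tune}}\label{app:on}
\begin{proof}
Theorem~\ref{thm:on} follows from Theorem~\ref{thm:margin}(ii) and \eqref{eq:key}.

For the corollary, note that $\min\{1,\sigma\}\omega_m\to\infty$ and $\omega_m/n\to0$. Apply \eqref{eq:base} and \eqref{eq:comp} with $\omega=\omega_m/(2C_0)$. They show that each fixed grid point with $2R^*<\nu+\mu<2r$ passes the test w.h.p. Hence the selected parameters satisfy $\nu+\mu\le2R^*+o(1)$. On the other hand, \eqref{eq:key} gives $2R^*\le R^*+R(g)\le\nu+\mu+o(1)$ for every solution that passes the test.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:below}}\label{app:below}
\begin{proof}
We find $c_0>0$ such that the probability that some solution satisfies
\begin{equation}\label{eq:hyp}
P_X\{y^*g<0\}\le c_0
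\end{equation}
tends to zero. This suffices, because $R(g)-R^*\ge\int_{\{y^*g<0\}}|q_+-q_-|$ and $q_+\ne q_-$ holds $P_X$-almost everywhere.

\medskip\noindent\emph{Step 1: choice of constants.}
We use the construction of Appendix~\ref{app:cluster} and choose the constants in the following order. None of them depends on the bandwidth.
\begin{enumerate}
\item Take $\theta,\Omega$ from Theorem~\ref{thm:margin}(i). Put $\theta'=\theta/(2C_0)$ and $\omega=\theta'n$.
\item Take $\varepsilon$ from Lemma~\ref{lem:sv}. Put $\gamma=\varepsilon/(32B)$ and $a=\gamma^{1/d}$. By \eqref{eq:N}, we can choose $\beta$ with $P_X(G_+\cup G_-)\ge1-\varepsilon/16$. This fixes $\tau$ in \eqref{eq:tau}.
\item Take $M_0=M(d,\Omega,1,\gamma)$ from Lemma~\ref{lem:reg}. Put $\lambda=(M_0+1)/\tau$, $C_1=3/\tau$ and $C_2=2\lambda/\gamma$.
\item Choose $\kappa$ so large that, for large $m$,
\begin{equation}\label{eq:kappa}
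\kappa\gamma/4\ge C_1+2C_2+5,\qquad(C_1+2C_2+3)\,\delta m_0\le wm/4 .
\end{equation}
\item Choose $L$ with $L^{-d}\le\gamma^2\delta_\infty^2/24$ and $\Delta(\theta'aL/2)\le w/40$. There are then at most $m$ blocks.
\item Take $M=M(d,\Omega,L,\gamma)$ and put $c_0=\varepsilon\beta(4ML)^{-d}/(16B)$, which is less than $\varepsilon/4$.
\end{enumerate}

We now collect the events that hold w.h.p. By Theorem~\ref{thm:margin}(i), Lemma~\ref{lem:reg} applies to $g$. The same theorem and Lemma~\ref{lem:synth} give
\begin{equation}\label{eq:cheap}
\rho^{1/2}\|\varphi_\psi\|_\Hc=\|\varphi_\psi\|_\sigma/\Gamma\le e^{-\Lambda(\theta n)/2}=o(1)
\end{equation}
for all test functions $\psi$. By Lemma~\ref{lem:kkt}(ii), uniformly in $\psi$,
\begin{equation}\label{eq:bal}
\sum_i\alpha_iy_iS_\omega\psi(x_i)=o(m).
\end{equation}
Let $A'$ be any union of blocks. Take $\psi$ to be $1_{A'}$ times the blockwise constant approximation of $y^*$. Then \eqref{eq:bal} and \eqref{eq:smooth}, applied to the grid of blocks, give
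\begin{equation}\label{eq:local}
\Big|\sum_{x_i\in A'}\alpha_iy_iy^*(x_i)\Big|\le wm/20 .
\end{equation}
The sum is the weight of the clean samples in $A'$ minus that of the noisy ones.

We apply Lemma~\ref{lem:sv} to the family of all unions of blocks. We also use Lemma~\ref{lem:cluster}(ii) for both signs. Finally, Lemma~\ref{lem:cluster}(i) and the choice of $L$ show that, in every union of pure blocks, the number of marked cells is within $\gamma\delta m_0/2$ of its mean.

In Steps 2--4, we assume all these events and \eqref{eq:hyp}.

\medskip\noindent\emph{Step 2: a region in which no wrong label is fitted.}
For $s=\pm1$, let $A_s$ be the union of the $s$-pure blocks on which $sg\ge-1/2$ everywhere. Put $A=A_+\cup A_-$. We claim that
\begin{equation}\label{eq:cover}
P_X(U\setminus A)\le\varepsilon/2 .
\end{equation}
The non-pure blocks have probability at most $\varepsilon/8$. The points of $U$ that are not $(L,M)$-regular have probability at most $B\gamma=\varepsilon/32$. Any other point of $U\setminus A$ lies in an $s$-pure block that contains both a regular point and a point $x_0$ with $sg(x_0)<-1/2$. In such a block, $sg<0$ within distance $1/(4Mn)$ of $x_0$. This is at least a fraction $(4ML)^{-d}$ of the block, and at least half of that part lies in $G_s$. By \eqref{eq:hyp}, these blocks have total volume at most $2c_0(4ML)^d/\beta=\varepsilon/(8B)$. This proves \eqref{eq:cover}.

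By \eqref{eq:local} with $A'=\Xc$, the clean samples have total weight at least $19wm/40$. We draw two conclusions.

First, $\{y^*g<1\}\subset U\cup\{y^*g<0\}$. By \eqref{eq:hyp}, \eqref{eq:cover} and Lemma~\ref{lem:sv}, the clean weight outside $A$ is less than $wm/8$. By \eqref{eq:local} with $A'=A$, the noisy weight in $A$ is at least $3wm/10$. All but $o(m)$ of the noisy samples in $A$ have the label opposite to the sign of their block, and hence have hinge loss at least $1/2$. Thus
\begin{equation}\label{eq:reserve}
\text{at least $wm/4$ untrimmed samples have hinge loss at least $1/2$.}
\end{equation}

Second, there are more than $wm/8$ clean support vectors, so Lemma~\ref{lem:sv} applied to the empty set gives $P_X\{y^*g<1\}>\varepsilon$. Hence $P_X(U\cap A)\ge\varepsilon/4$. Fix a sign $s$ with
\[
\vol(U\cap A_s)\ge\varepsilon/(8B)=4\gamma .
\]
Call a cell of $A_s$ \emph{tame} if it contains no sample and $|g|\le M_0$ on it. The cells that contain samples have total volume at most $a^d=\gamma$. The points of $U$ that are not $(1,M_0)$-regular have volume at most $\gamma$. Therefore there are at least $2\gamma m_0$ tame cells.

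\medskip\noindent\emph{Step 3: the clusters in $A_s$ are mostly trimmed.}
Let $N$ be the number of marked cells in $A_s$, and let $m_1\ge2\gamma m_0$ be the number of all cells in $A_s$. The estimate on the numbers of marked cells gives
\begin{equation}\label{eq:counts}
\delta m_1/4\le N\le N_s\le2\delta m_0 .
\end{equation}
A cluster sample in $A_s$ has $y_ig(x_i)\le1/2$, so $\alpha_i=1$ unless it is trimmed. Let $N_{\rm u}$ be the number of untrimmed cluster samples in $A_s$. By \eqref{eq:tau}, \eqref{eq:bal} and Lemma~\ref{lem:cluster}(ii),
\[
\tau N_{\rm u}\le\sum_{y_i=-s}\alpha_iS_\omega\psi_s(x_i)\le\sum_{y_i=s}S_\omega\psi_s(x_i)+o(m)\le3\delta m_0 .
\]
Thus $N_{\rm u}\le C_1\delta m_0$. If $\mu=0$, then $N_{\rm u}=\kappa N\ge\kappa\gamma\delta m_0/2$. This contradicts \eqref{eq:kappa}, and the proof is complete in that case.

\medskip\noindent\emph{Step 4: relocating the clusters.}
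Let $\mathcal F$ be the set of cells of $A_s$ that are either marked or contain no sample with label $-s$. It includes all tame cells. Construct a dataset $D'$ as follows. Delete the $N$ clusters in $A_s$. Choose $N$ cells of $\mathcal F$ uniformly at random, without replacement. In each chosen cell $I$, insert $\kappa$ independent samples from $P(\,\cdot\mid X\in I,Y=-s)$.

In this step, we condition on $D$ and the marks. Each cell of $\mathcal F$ is chosen with probability $\pi=N/|\mathcal F|$. Since $2\gamma m_0\le|\mathcal F|\le m_1$, \eqref{eq:counts} gives $\delta/4\le\pi\le\delta/\gamma$.

Let $N'$ be the number of chosen tame cells, and let $\psi'$ be the indicator of their union. The variable $N'$ is hypergeometric with mean at least $\gamma\delta m_0/2$, and its variance is at most its mean. Also, $\Ebb\,S_\omega\psi'(x)\le\pi$ for every $x$. By the inequalities of Chebyshev and Markov, with probability at least $1/3$,
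\begin{equation}\label{eq:good}
N'\ge\gamma\delta m_0/4,\qquad\lambda\sum_{y_i=s}S_\omega\psi'(x_i)\le C_2\delta m_0 .
\end{equation}

Assume \eqref{eq:good}, and put $g'=f'+b$ with $f'=f-s\lambda\varphi_{\psi'}$. On each chosen tame cell, $sg'\le M_0-\lambda\tau+o(1)=-1+o(1)$. The new samples there have hinge loss $o(1)$. On the retained samples with label $-s$, the loss increases by at most $o(1)$ each. On those with label $s$, the total increase is at most $C_2\delta m_0+o(m)$.

Let the trimmed set $T'$ of $D'$ consist of
\begin{itemize}
\item the samples of $T$ that were not deleted,
\item the new samples in cells that are not tame, and
\item $\lceil(2C_2+2)\delta m_0\rceil$ of the samples in \eqref{eq:reserve} that were not deleted.
\end{itemize}
The last choice is possible by the bound on $N_{\rm u}$ and \eqref{eq:kappa}. We have
\[
|T'|\le j-(\kappa N-N_{\rm u})+\kappa(N-N')+(2C_2+3)\delta m_0\le j-2\delta m_0 ,
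\]
where the second inequality uses \eqref{eq:kappa} and \eqref{eq:good}. The samples in the third group had total loss at least $(C_2+1)\delta m_0$ under $g$. Hence the trimmed hinge risk $H'$ of $(g',T')$ on $D'$ satisfies
\[
H'\le H(g,T)-\delta m_0/m+o(1).
\]
By \eqref{eq:cheap} and Lemma~\ref{lem:kkt}(i), $\rho\|f'\|_\Hc^2\le\rho\|f\|_\Hc^2+o(1)$. Put $u=\lfloor\delta m_0\rfloor$. Then $2u\le j$, and substituting $(\rho f',\rho b,\rho,T')$ into \eqref{eq:svm} gives
\begin{equation}\label{eq:improve}
V_{j-2u}(D')\le\rho\Big(\frac\rho2\|f'\|_\Hc^2-w+H'\Big)<\rho\Big(\frac\rho2\|f\|_\Hc^2-w+H(g,T)\Big)=V_j(D).
\end{equation}

\medskip\noindent\emph{Step 5: the improvement is too unlikely.}
The relocation can be carried out for any deterministic sign $s$ and any deterministic union $A_s$ of $s$-pure blocks. For such a choice, $D'$ has the same law as $D$, up to ordering. To see this, condition on $N$ and on the set of samples that are not deleted. This determines $\mathcal F$. A cell $I\in\mathcal F$ that holds a cluster contributes the factor
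\[
\frac{p_I^\kappa}{\kappa!}\Big(\frac p{p_I}\Big)^\kappa=\frac{p^\kappa}{\kappa!}
\]
to the probability of the configuration, and this factor does not depend on $I$. So the marked cells form a uniform $N$-subset of $\mathcal F$, and their cluster samples are independent with the conditional laws used above. The relocation simply redraws from this conditional distribution.

By Lemma~\ref{lem:conc}, for each deterministic choice, $V_{j-2u}(D')<V_j(D)$ has probability at most $4e^{-u^2/m}$. There are at most $2\cdot2^{m_0/L^d}$ choices. Whenever \eqref{eq:hyp} and the events of Step~1 hold, Step~4 provides a choice for which \eqref{eq:improve} has conditional probability at least $1/3$. By Markov's inequality and the union bound, \eqref{eq:hyp} has probability at most
\[
o(1)+24\cdot2^{m_0/L^d}e^{-u^2/m}.
\]
Since $u^2/m\ge\delta_\infty^2m_0/2$ and $L^{-d}\le\delta_\infty^2/24$, this tends to zero.
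\end{proof}

\subsection{Proof of Theorem~\ref{thm:above}}\label{app:above}
\begin{proof}
Put
\[
\gamma=w-2[R-\mu]_+>0,\qquad\zeta=\gamma/10,\qquad\xi=(1-\nu-\mu)/2 .
\]
We choose $t\in(0,1/4]$ and then an integer $N$ below. Let $\Xc_+$ be the slab of points whose first coordinate is at most $t$. Cut the half of $\Xc$ with first coordinate at least $1/2$ into $2N$ parallel slabs of width $1/(4N)$. Assign them alternately to $\Xc_0$ and $\Xc_-$.

Let $P_X$ be uniform on each of $\Xc_+$, $\Xc_0$ and $\Xc_-$, with masses $1/2-\zeta$, $\zeta$ and $1/2$. Let the Bayes label be $+1$ on $\Xc_+\cup\Xc_0$ and $-1$ on $\Xc_-$, and flip it with probability $R$. Then \eqref{eq:N} holds, $r=1/2$ and $R^*=R$.

Let $\psi=1_{\Xc_+}$, so that $\Ebb|2\psi(X)-1-y^*(X)|=2\zeta$. The density is bounded independently of $N$. Hence there is $\omega_0\ge2$, independent of $N$, such that $2\,\Ebb|S_\omega\psi(X)-\psi(X)|+2e^{-\omega}\le2\zeta$ for all $\omega\ge\omega_0$. As in \eqref{eq:base}, for each fixed $\omega\ge\omega_0$, every function within $2e^{-\omega}$ of $2S_\omega\psi-1$ has trimmed hinge risk at most $w-\gamma/2$ w.h.p., for a suitable trimmed set. We use Lemma~\ref{lem:kkt}(iii) in two cases.
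\begin{description}
\item[(a) $\sigma\le1/\omega_0$.] Use $\varphi=2S_{\omega_0}\psi$. By Lemma~\ref{lem:synth} and \eqref{eq:entire}, $\|f\|_{L^2}\le C\Gamma\le C\sqrt t/\gamma$. We choose $t$ so small that $\vol\{|f|>1/8\}\le\xi/16$.
\item[(b) $\sigma>1/\omega_0$.] Use $\varphi=2\varphi_\psi$ at the frequency $\omega_0^2$. Then $\log\Gamma\le\Lambda(\omega_1)$ for a constant $\omega_1\ge\omega_0^2$ with $\Lambda(\omega_1)\ge3$, independent of $\sigma$ and $N$. By Lemma~\ref{lem:poly} with $\ell=1$, the function $g$ is within $1/8$ of a polynomial $Q$ of degree at most $K=C_0\omega_1$ on $\Xc$. We choose $N$ with $(K+1)/(4N)\le\xi/16$.
\end{description}

A negative sample with $g(x_i)>-1$ is trimmed or has $\alpha_i=1$. By \eqref{eq:kkt}, there are at most $(\nu+\mu)m/2$ such samples. Hence at least $(\xi-o(1))m$ samples have $g(x_i)\le-1$. By Theorem~\ref{thm:margin}(ii), we can apply Lemma~\ref{lem:unif} with $\Phi(y,u)=\min\{1/2,[-1/2-u]_+\}$. It shows that $Z=\{g\le-1/2\}$ has $P_X(Z)\ge\xi/2$ w.h.p.

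If $P_X(Z\setminus\Xc_-)\ge\xi/4$, then $g$ disagrees with the Bayes rule on that set. Otherwise $\vol(Z\cap\Xc_-)\ge\xi/8$, and we show that $g<0$ on a subset of $\Xc_0$ of volume at least $\xi/16$.

In case (a), some point of $Z$ has $|f|\le1/8$, so $b\le-3/8$. Thus $g<0$ on $\Xc_0$ outside a set of volume $\xi/16$, while $\vol(\Xc_0)=1/4$.

In case (b), the set $\{Q\le-3/8\}$ contains $Z$, and $g<0$ on it. It meets each line parallel to the first axis in at most $K+1$ intervals. Its volumes in $\Xc_0$ and $\Xc_-$ therefore differ by at most $(K+1)/(4N)\le\xi/16$.

In all cases, $R(g)-R^*\ge(1-2R)\zeta\xi/4$ w.h.p.
\end{proof}

\end{document}
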